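\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\te}{\tilde\eta}

\title{How Far Can Sharpness-Aware Minimization Shrink Gradients?\\
Tight Small-Step Limits for Compressed Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SADDLe combines decentralized training with Sharpness-Aware Minimization (SAM). Its authors observe that SAM lowers the error of communication compression, and they trace this to smaller gradients. We determine how far the gradients can shrink in the limit of small step sizes. The results cover compressed N-SADDLe with any contractive compressor and compressed Q-SADDLe with a sufficiently accurate one, on undirected graphs. Let $\rho$ be the SAM radius, let $G_*$ be the root-mean-square norm of the local gradients at an optimum, and let $r=L\rho/G_*$. For convex $L$-smooth losses, SAM cannot bring the root-mean-square norm over a run below $(\sqrt{1+r^2/4}-r/2)\,G_*$, and this curve is optimal for every $r$. If the local gradients at the optimum have equal norms, the largest possible relative saving is only $(1+o(1))\,r^3/16$ as $r\to0$. For nonconvex losses with Lipschitz Hessians whose eigenvalues lie in $[-\tau,L]$, we prove a speed limit for runs started at a global minimizer. Apart from an offset of $3L\rho$, the norm falls by at most $L\tau\rho+O(\rho^2)$ per unit of effective training time. A quadratic instance attains the rate $L\tau\rho$. It shrinks the gradients by an arbitrarily large factor while no Hessian changes.
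\end{abstract}

\section{Introduction}

In decentralized learning, agents train a common model by exchanging vectors with their neighbors in a graph \cite{dpsgd}. These vectors are usually compressed, and the error of a standard compressor is bounded by a multiple of the norm of its input. This matters most with heterogeneous data. The local gradients then cancel at the optimum without being small, so compressing them causes error throughout training.

Choudhary, Aketi and Roy \cite{saddle} proposed SADDLe, in which each agent evaluates its gradient after the ascent step of Sharpness-Aware Minimization (SAM) \cite{sam}. Besides better test accuracy, they report that the compression error itself goes down. Their explanation \cite[Section 4.2]{saddle} is that SAM acts as a penalty on the gradient norm, and smaller norms tighten the error bound. The evidence is empirical, and the size of the effect is left open.

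Two forces compete here. The penalty moves the model toward points where the local gradients are smaller. However, the gradient that SAM uses is evaluated uphill from the model, where a convex loss is steeper. This leads to our question: \textit{what is the largest reduction in gradient norm that SAM can deliver at a given radius, and which property of the losses makes it possible?}

For convex $L$-smooth losses, the usual co-coercivity inequality limits the reduction to $L\rho$, where $\rho$ is the radius. We know of no better earlier bound. This bound is vacuous for large radii. When the local gradients have equal norms, it is also off by two powers of $\rho$ for small radii. We replace it by three bounds, each with a matching instance. All three hold in the limit of small step sizes, under the conditions of Section~\ref{sec:analysis}.
\begin{itemize}
\item For convex losses, we find the exact trade-off between radius and gradient norm. Reducing the root-mean-square norm from its baseline value $G_*$ by a factor $K$ requires $L\rho\ge(K-1/K)\,G_*$.
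\item For convex losses whose local gradients at the optimum have equal norms, we prove a cubic law. The best relative saving is asymptotically $\frac1{16}(L\rho/G_*)^3$ for small radii.
\item For nonconvex losses with Lipschitz Hessians, we bound the speed at which SAM can lower the norm after starting from a global minimizer. To leading order in $\rho$, the optimal speed is $L\tau\rho$, where $\tau$ bounds the \emph{negative} curvature of the local losses.
\item We convert the convex bounds into bounds on the actual compression error of N-SADDLe with error feedback. This step needs an unbiased compressor of constant relative variance and a Lipschitz SAM gradient.
\end{itemize}

\section{Related Work}

\textbf{Data Heterogeneity.}
Quasi-global momentum (QGM) \cite{qgm} and Neighborhood Gradient Mean (NGM) \cite{ngm} are the two methods for heterogeneous data on which SADDLe is built. The theorem in \cite{saddle} bounds the gradient of the \emph{global} loss from above. We bound the \emph{local} gradients from below, since these are the ones that enter compression.

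\textbf{Communication Compression.}
The compressed variants of SADDLe use error feedback \cite{mem,ef} and the public copies of Choco-SGD \cite{choco}. Huang et al.~\cite{huang} prove lower bounds on the number of rounds under compression, and Berg Thomsen et al.~\cite{tightef} give tight rates for error feedback. Gu et al.~\cite{gu} use SAM to counter the effect of compression on generalization. Our subject is different: we ask how much the local optimizer can reduce what the compressor receives. The virtual sequence in our proofs is the standard one from \cite{mem,ef,qgm}.

\textbf{Sharpness-Aware Minimization.}
The closest work interprets SAM as regularization. Zhao et al.~\cite{zhao} relate it to a gradient-norm penalty, and Compagnoni et al.~\cite{sde} derive a stochastic model in which the expected mini-batch gradient norm is penalized. Wen et al.~\cite{wen} describe the slow drift of SAM along a manifold of minimizers. The potential in our nonconvex proof is the regularized loss from this line of work. Error floors at a fixed radius are studied in \cite{siyun,adly}. They concern the failure of SAM to optimize the global loss, rather than the best reduction of local gradients that it can achieve. Our convex arguments use the interpolation inequalities behind performance estimation \cite{drori,thg}, and our nonconvex argument uses the Moreau envelope technique of Davis and Drusvyatskiy \cite{dd}.

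\section{Background}\label{sec:background}

There are $n$ agents. Agent $j$ has a distribution over finitely many mini-batch losses on $\R^d$, from which it draws a fresh loss $F_j^t$ in iteration $t$. We write $\E_F$ for the expectation over a uniformly random agent and one of its losses. The global loss is $f=\E_F F$. We fix a global minimizer $x^*$ of $f$, assumed to exist, and set
\begin{equation}
G_*^2=\E_F\norm{\nabla F(x^*)}^2 .
\end{equation}
Thus $G_*^2$ is the sum of the heterogeneity and the sampling variance at $x^*$.

The SAM gradient of $F$ at $x$ is
\begin{equation}\label{eq:sam}
h_F(x)=\nabla F(x+\xi),\qquad \xi=\rho\,\frac{\nabla F(x)}{\max\{\norm{\nabla F(x)},\epsilon\}},
\end{equation}
where $0/0=0$. The rule of \cite{saddle} is $\epsilon=0$. Our lower bounds also allow a numerical safeguard $0<\epsilon\le L\rho/2$, where $L$ is the smoothness constant.

We recall the two compressed algorithms of \cite{saddle}. They have a step size $\eta>0$, momentum coefficients $\beta,\mu\in[0,1)$, an averaging rate $\gamma\in(0,1]$, a mixing matrix $W=(w_{ij})$ and a compressor $Q$. We put $\te=\eta/(1-\beta)$.

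\textbf{Comp N-SADDLe} compresses the cross-gradients $h_{ij}^t=h_{F_j^t}(x_i^t)$ with error feedback:
\begin{equation}\label{eq:N}
\begin{aligned}
p_{ij}^t&=h_{ij}^t+e_{ij}^t, & e_{ij}^{t+1}&=p_{ij}^t-Q(p_{ij}^t),\\
m_i^t&=\beta m_i^{t-1}+\textstyle\sum_j w_{ij}Q(p_{ij}^t),\quad &
x_i^{t+1}&=x_i^t-\eta m_i^t+\gamma\textstyle\sum_j w_{ij}(x_j^t-x_i^t).
\end{aligned}
\end{equation}

\textbf{Comp Q-SADDLe} uses $h_i^t=h_{F_i^t}(x_i^t)$ and compresses model updates:
\begin{equation}\label{eq:Q}
\begin{aligned}
x_i^{t+1}&=x_i^t-\eta(\beta m_i^t+h_i^t)+\gamma\textstyle\sum_j w_{ij}(\hat x_j^t-\hat x_i^t),\\
m_i^{t+1}&=\mu m_i^t+(1-\mu)(x_i^t-x_i^{t+1})/\eta,\qquad
\hat x_i^{t+1}=\hat x_i^t+Q(x_i^{t+1}-\hat x_i^t).
\end{aligned}
\end{equation}
Momentum and error buffers start at zero. All models start at a common point $x^0$, and we start the public copies $\hat x_i$ there too (\cite{saddle} starts the copies at zero). Setting $\rho=0$ gives the baselines Comp NGM and Comp QGM.

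\section{Methodology}

\subsection{Measuring Gradient Size}
A \emph{query} is a pair $(x,F)$ at which an algorithm computes $h=h_F(x)$. In iteration $t$, Comp N-SADDLe makes the queries $(x_i^t,F_j^t)$, which we weight by $w_{ij}/n$. Comp Q-SADDLe makes the queries $(x_i^t,F_i^t)$, which we weight by $1/n$. Let $\A_t$ denote the expectation of the weighted average over the queries of iteration $t$, and let $\A=\frac1T\sum_{t=0}^{T-1}\A_t$. We study
\begin{equation}
G_t=\big(\A_t\norm{h}^2\big)^{1/2},\qquad M_T=\big(\A\norm{h}^2\big)^{1/2},\qquad M_T^{(1)}=\A\norm{h}\le M_T .
\end{equation}
The matrix $W$ will be doubly stochastic. Hence, for any function $\psi$ determined before iteration $t$, the weighted average of $\psi(F)$ has conditional expectation $\E_F\psi(F)$. We call this the \emph{sampling property}.

\subsection{From Algorithms to Pointwise Inequalities}
Let $\bar h^t$ be the weighted average of the SAM gradients in iteration $t$, and define
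\begin{equation}\label{eq:virtual}
z^0=x^0,\qquad z^{t+1}=z^t-\te\,\bar h^t .
\end{equation}
Both algorithms keep their models within $O(\te M_T)$ of $z^t$ on average (Lemma~\ref{lem:track}). Our three theorems use nothing else about the graph, the momentum or the compressor.

For convex losses, it follows that the average of
\begin{equation}\label{eq:R}
R=\ip{h_F(x)-\nabla F(x^*),\,x-x^*}
\end{equation}
over a long run is asymptotically nonpositive. We therefore look for inequalities, valid for one loss at one arbitrary point, that compare $\norm{h_F(x)}$ with $\norm{\nabla F(x^*)}$ up to a multiple of $R$. Averaging removes $R$. This approach does not require SAM to converge. The sharp inequalities combine information at three points: $x^*$, $x$ and $x+\xi$.

\section{Lower Bound Analysis}\label{sec:analysis}

The first two assumptions are in force throughout.

\textbf{Assumption 1 - Mixing Matrix:} $W$ is symmetric, nonnegative and doubly stochastic. The eigenvalue $1$ is simple, and all other eigenvalues lie in $(-1,1)$.

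\textbf{Assumption 2 - Compressor:} $Q$ uses fresh randomness in each call, and $\E\norm{Q(y)-y}^2\le(1-\zeta)\norm{y}^2$ for all $y$, where $\zeta\in(0,1]$. For Comp Q-SADDLe only, we also require $\zeta>\zeta_0$. The constant $\zeta_0<1$ depends only on $W,\gamma,\beta,\mu$ and is defined in Appendix~\ref{app:alg}.

\textbf{Assumption 3 - Convex Losses:} Every loss $F$ is convex and has an $L$-Lipschitz gradient.

By the \emph{long-run limit} we mean $T\to\infty$, $\eta\to0$ and $\eta T\to\infty$, with everything else fixed. An example is $\eta\propto T^{-1/2}$. When $G_*>0$ we write $r=L\rho/G_*$. Our first result covers all radii (proof in Appendix~\ref{app:one}).

\begin{theorem}\label{thm:one}
Under Assumptions 1--3, both algorithms satisfy, in the long-run limit,
\begin{equation}\label{eq:curve}
\liminf M_T\ \ge\ \sqrt{G_*^2+\frac{L^2\rho^2}{4}}-\frac{L\rho}{2}.
\end{equation}
If $\rho=0$, or if $\rho$ is sent to zero as $T\to\infty$, then $M_T\to G_*$.
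\end{theorem}

The second statement identifies $G_*$ as the baseline. It also shows that the schedule $\rho=O(T^{-1/2})$ of \cite[Corollary 2]{saddle} gives no asymptotic saving on convex losses. By \eqref{eq:curve}, halving the norm requires $L\rho\ge\frac32G_*$. At that radius, the term $8L^2\rho^2$ in the convergence bound of \cite[Theorem 1]{saddle} is already at least $18G_*^2$.

For small radii, \eqref{eq:curve} permits a relative saving of about $r/2$. The next theorem shows that a saving of this order is possible only when the local gradients have unequal norms (proof in Appendix~\ref{app:two}).

\begin{theorem}\label{thm:two}
Let Assumptions 1--3 hold and let $\rho>0$. Suppose that $\norm{\nabla F(x^*)}\ge A>\frac94L\rho$ for every loss $F$. Then both algorithms satisfy, in the long-run limit,
\begin{equation}
\liminf M_T^{(1)}\ \ge\ \E_F\norm{\nabla F(x^*)}-\frac{(L\rho)^3}{16\,(A-\frac94L\rho)^2}.
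\end{equation}
In particular, if all the norms $\norm{\nabla F(x^*)}$ equal $G_*$ and $r<4/9$, then
\begin{equation}\label{eq:cubic}
\liminf \frac{M_T}{G_*}\ \ge\ 1-\frac{r^3}{16\,(1-9r/4)^2}.
\end{equation}
\end{theorem}

At $r=0.1$, co-coercivity allows a saving of $10\%$, Theorem~\ref{thm:one} allows $4.9\%$, and \eqref{eq:cubic} allows less than $0.011\%$. The cubic term is due to the inexactness of a single ascent step. It disappears if $\xi$ maximizes $F(x+\xi)$ over the ball of radius $\rho$, as we show after the proof.

For some compressors, these bounds govern the compression error itself (proof in Appendix~\ref{app:cor}).

\begin{corollary}\label{cor}
Let Assumptions 1--3 hold. Suppose that $Q$ is unbiased, that $\E\norm{Q(y)-y}^2=(1-\zeta)\norm{y}^2$ for all $y$ with $0<\zeta<1$, and that every map $h_F$ is Lipschitz. In the long-run limit, the mean squared compression error of Comp N-SADDLe satisfies
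\begin{equation}
\mathcal C_T:=\A\norm{Q(p_{ij}^t)-p_{ij}^t}^2=\frac{1-\zeta}{\zeta}\,M_T^2+o(1).
\end{equation}
If $G_*>0$, its ratio to the error of Comp NGM is therefore at least $(\sqrt{1+r^2/4}-r/2)^2-o(1)$. Under the conditions of \eqref{eq:cubic}, the square of the right-hand side of \eqref{eq:cubic} is also an asymptotic lower bound on this ratio.
\end{corollary}

Stochastic quantization \cite{qsgd} with enough levels meets the condition on $Q$ when it is applied in a uniformly random orthonormal basis. The maps $h_F$ are Lipschitz whenever $\epsilon>0$ or $\rho=0$.

We now drop convexity and ask what SAM can gain after a global minimizer has been found.

\textbf{Assumption 4 - Nonconvex Losses:} Every loss $F$ is twice differentiable and satisfies $-\tau I\preceq\nabla^2F\preceq LI$, where $0\le\tau\le L$. Its Hessian is $\chi$-Lipschitz in operator norm.

\begin{theorem}\label{thm:three}
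Let Assumptions 1, 2 and 4 hold, and start either algorithm at $x^0=x^*$. Fix $\rho>0$ and an effective training time $\theta>0$, and put $\te=\theta/T$. Then
\begin{equation}\label{eq:speed}
\liminf_{T\to\infty}G_T\ \ge\ G_*-3L\rho-\rho\,\theta\Big(\sqrt{L\tau}+\frac{\chi\rho}{4}\Big)^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:three}. The leading rate $L\tau\rho$ vanishes when the local losses have no negative curvature. It also decreases with $L$, so flatter local losses permit a slower reduction.

\section{Extremal Instances}

We show that each theorem is tight. All instances use full batches and the rule $\epsilon=0$.

\subsection{Convex Losses}

\textbf{The Exact Curve:} In the first instance, SAM lowers the gradient of one outlying agent and raises the gradients of many others.

\begin{proposition}\label{prop:one}
For all $G,L,\rho>0$, there is a sequence of instances in $\R^2$, with a growing number of agents, that have the following properties. Each satisfies Assumption 3 and has bounded gradients and Lipschitz maps $h_F$. On each, $M_T$ has a long-run limit $M$, which is the same for both algorithms, for every starting point, and for all $W$ and $Q$ satisfying Assumptions 1--2. Along the sequence, $G_*\to G$ and $M\to\sqrt{G^2+L^2\rho^2/4}-L\rho/2$.
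\end{proposition}

\begin{proof}
By scaling the losses, take $L=1$. Let $(s,y)$ be the point nearest to $(G,0)$ on the circle with center $(0,\rho/2)$ and radius $\rho/2$. Then $0<s<G$, $0<y<\rho/2$, and
\[
s^2=y(\rho-y),\qquad \sqrt{(G-s)^2+y^2}=\sqrt{G^2+\rho^2/4}-\rho/2 .
\]
For a large integer $k$, put $P=\sqrt2\,k$ and $V=Ps+\rho$. Since $sV/P\to s^2<\rho^2/4$, the equation $y_k(\rho-y_k)=sV/P$ has a root $y_k\to y$. Put $c=(\rho-y_k)/V\in(0,1)$.

Each loss has the form $\varphi(\ip{u,x})$ with a unit vector $u$. Write $[\,\cdot\,]_a^b$ for clipping to $[a,b]$. The $n=2k^2+k+1$ agents are as follows:
\[
\begin{array}{lll}
\text{number of agents} & u & \varphi'(\ell)\\ \hline
1 & (1,0) & PG+[\ell]_{-Ps}^{0}\\
k^2\text{ for each sign} & (c,\pm\sqrt{1-c^2}) & 1/k+[\ell]_0^{\rho}\\
k & (-1,0) & b:=(PG+P^2c/k)/k
\end{array}
\]
Every $\varphi'$ is positive, bounded, nondecreasing and $1$-Lipschitz, and $b=O(1)$. The gradients at $0$ sum to zero, so we may take $x^*=0$. Then
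\[
G_*^2=\frac{P^2G^2+P^2/k^2+kb^2}{n}\to G^2 .
\]

Since $\varphi'>0$, the SAM perturbation is always $\rho u$. Hence $h_F$ is the gradient of the convex, $1$-smooth loss $\varphi(\ip{u,x}+\rho)$. A run with SAM is thus a baseline run on these shifted losses.

Compare the SAM gradients at $(-V,0)$ with the ordinary gradients at $0$. The first agent contributes a change of $(-Ps,0)$, and the last group contributes none. The middle group contributes $(P^2cy_k,0)=(Ps,0)$ in total. So $(-V,0)$ minimizes the average of the shifted losses. Applying the case $\rho=0$ of Theorem~\ref{thm:one} to them gives
\[
M^2=\frac{P^2(G-s)^2+P^2(1/k+y_k)^2+kb^2}{n}\to(G-s)^2+y^2 .\qedhere
\]
\end{proof}

Corollary~\ref{cor} applies to these instances, so its first bound on the ratio of compression errors is optimal as well.

\medskip
\textbf{The Cubic Law:} We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{thg}. Given finitely many triples $(x_i,g_i,f_i)$, there is a convex $1$-smooth function with value $f_i$ and gradient $g_i$ at each $x_i$ if and only if
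\[
\sigma_{ij}:=f_i-f_j-\ip{g_j,x_i-x_j}-\tfrac12\norm{g_i-g_j}^2\ge0\quad\text{for all }i,j.
\]

\begin{proposition}\label{prop:two}
Let $c<1/16$. For every sufficiently small $r>0$, there are two convex $L$-smooth losses on $\R^3$ with $\norm{\nabla F_1(x^*)}=\norm{\nabla F_2(x^*)}=L\rho/r$ and a starting point with the following property. Algorithm \eqref{eq:N}, with $w_{ij}=1/2$ and $Q$ the identity, has $M_T\le(1-cr^3)\,G_*$ for all $\eta$ and $T$.
\end{proposition}

\begin{proof}
Scale so that $L=\rho=1$, and let $A=1/r$. Fix $s\in(0,1/2)$ with $s^2/4>c$. Define
\begin{gather*}
a=\big(\sqrt{A^2-s^2},\,s,\,0\big),\qquad
\Delta=\Big(\frac{s^2}{4A^2}+\frac1{A^3},\,-\frac{s}{2A},\,0\Big),\qquad h=a+\Delta,\\
u=(\cos\alpha,0,\sin\alpha),\qquad g=(a_1-\tfrac12)u,\qquad p=h-g,\qquad q=a-g .
\end{gather*}
At the points $x_0=0$, $x_1=(0,0,V)$ and $x_2=x_1+u$, prescribe the gradients $a,g,h$ and the values
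\[
f_0=0,\qquad f_2=\ip{h,u}-\tfrac12\norm{\Delta}^2,\qquad f_1=f_2-\ip{g,u}-\tfrac12\norm{p}^2 .
\]
Since $a$ and $h$ are orthogonal to $x_1$, we have $\sigma_{02}=\sigma_{21}=0$ and
\begin{gather*}
\sigma_{20}=\ip{\Delta,u}-\norm{\Delta}^2,\qquad \sigma_{12}=\ip{p,u}-\norm{p}^2,\\
\sigma_{10}=\ip{p,u}-\tfrac12\big(\norm{p}^2+\norm{q}^2+\norm{\Delta}^2\big).
\end{gather*}
None of these depends on $V$. For $\alpha=0$ we have $q=(\frac12,s,0)$ and $p=q+\Delta$. As $A\to\infty$, both $\sigma_{12}$ and $\sigma_{10}$ tend to $\frac14-s^2>0$, and $\sigma_{20}=A^{-3}-O(A^{-4})$. So all three are positive for large $A$, and they remain positive for a small enough $\alpha>0$. The last quantity, $\sigma_{01}=V\norm{g}\sin\alpha-f_1-\frac12\norm{q}^2$, is then positive for large $V$.

Let $F_1$ be an interpolating function, and let $F_2(x)=F_1(Jx)$ with $J=\operatorname{diag}(-1,-1,1)$. The gradients at $0$ are $\pm a$, so we may take $x^*=0$, and $G_*=A$. The SAM gradients at $x_1$ are $\pm h$, so a run started at $x_1$ never moves. Finally, $\norm{h}^2=A^2-s^2/(2A)+O(A^{-2})$. This gives $M_T/G_*=1-s^2r^3/4+O(r^4)$.
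\end{proof}

\subsection{Nonconvex Losses}

\textbf{The Speed Limit:} With any amount of negative curvature, a small radius can give a large saving if training lasts long enough.

\begin{proposition}\label{prop:three}
Let $0<\tau\le L$ and $G,\rho>0$. There are two quadratic losses on $\R^2$ that satisfy Assumption 4 with $\chi=0$, and a global minimizer $x^*$ with $G_*=G$, for which the following holds. Run \eqref{eq:N} from $x^*$ with $w_{ij}=1/2$, $\beta=0$ and $Q$ the identity. As long as $\theta=\eta T<G/(L\tau\rho)$, every iterate minimizes $f$, and
\[
G_T\le G_*+L\rho-L\tau\rho\,\theta .
\]
\end{proposition}

\begin{proof}
Put $c=\sqrt{L\tau}$ and $F_\pm(y_1,y_2)=\frac{L-\tau}{2}y_1^2\pm c\,y_1y_2$. Both Hessians have eigenvalues $L$ and $-\tau$. The line $y_1=0$ consists of minimizers of $f=\frac{L-\tau}2y_1^2$, and we take $x^*=(0,G/c)$. At a point $(0,y_2)$ with $y_2>0$, the gradients are $(\pm cy_2,0)$ and the SAM gradients are
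\[
\big(\pm(cy_2+(L-\tau)\rho),\ c\rho\big).
\]
Their average is $(0,c\rho)$, so each iteration lowers $cy_2$ by $\eta L\tau\rho$. By smoothness, their norms are at most $cy_2+L\rho$.
\end{proof}

This matches \eqref{eq:speed} up to an additive $4L\rho$. The norm falls from about $G$ to about $L\rho$ or less, which is an unbounded factor as $\rho\to0$. The baseline stays at $x^*$ with norm $G$. All Hessians are constant, so none of the saving comes from reaching a point of lower curvature.

\section{Conclusion}

We have found tight small-step limits on the reduction in gradient norm that SADDLe can achieve. On convex losses, a constant-factor saving needs a radius of order $G_*/L$. With equal local gradient norms, the saving at small radii is only cubic. On nonconvex losses, starting from a global minimizer, the saving can be arbitrarily large, and its leading speed is set by the negative curvature of the local losses.

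These results do not contradict the measurements in \cite{saddle}, which concern deep networks trained with large steps. We make no claim about test accuracy or about the nonconvex phase before a minimizer is reached. For Comp Q-SADDLe, our bounds concern the gradients and not the model updates that it compresses. The results suggest measuring the negative curvature of local losses when testing why SAM helps compression.

\clearpage
\appendix
\section*{Appendix}
\section{Theoretical Analysis}

The first lemma summarizes what we need about the algorithms. It is proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:track}
Under Assumptions 1--2, there is a constant $C$, depending only on $W,\gamma,\beta,\mu,\zeta$, such that for all $\eta$ and $T$,
\[
\sum_{t=0}^{T}\A_t\norm{x-z^t}^2\le C^2\te^2\sum_{t=0}^{T-1}G_t^2 .
\]
\end{lemma}

A convex $L$-smooth function satisfies the standard inequality
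\begin{equation}\label{eq:interp}
F(y)\ge F(x)+\ip{\nabla F(x),y-x}+\tfrac1{2L}\norm{\nabla F(y)-\nabla F(x)}^2 .
\end{equation}
Adding it to its reverse gives co-coercivity: $\norm{\nabla F(y)-\nabla F(x)}^2\le L\ip{\nabla F(y)-\nabla F(x),y-x}$.

For a query $(x,F)$ we use the notation
\[
a=\nabla F(x^*),\quad g=\nabla F(x),\quad h=h_F(x),\quad \Delta=h-a,\quad p=h-g,\quad q=a-g .
\]
Thus $\Delta=p-q$, and the quantity in \eqref{eq:R} is $R=\ip{\Delta,x-x^*}$. We write $g=\norm{g}u$ and $\xi=\rho'u$, where $u$ is a unit vector and $0\le\rho'\le\rho$. By \eqref{eq:sam}, $\rho'=\rho$ unless $\norm{g}\le\epsilon$.

\begin{lemma}\label{lem:regret}
Under Assumptions 1--3,
\begin{align}
\A R&\le\frac{\norm{x^0-x^*}^2}{2\te T}+(C+1)\,\te\,(M_T+G_*)^2,\label{eq:reg}\\
|M_T-G_*|&\le L\rho+\sqrt{L\max\{\A R,0\}} .\label{eq:crude}
\end{align}
In the long-run limit, $M_T$ is bounded and $\limsup\A R\le0$. This remains true if $\rho$ varies in a bounded set.
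\end{lemma}

\begin{proof}
We split $R$ into three parts:
\begin{align*}
\A R&=\A\ip{h,z^t-x^*}-\A\ip{a,z^t-x^*}+\A\ip{\Delta,x-z^t}\\
&\overset{a}{\le}\frac{\norm{x^0-x^*}^2}{2\te T}+\frac{\te}{2}M_T^2+(M_T+G_*)\,C\te M_T .
\end{align*}
In (a), the first part is bounded by expanding $\norm{z^{t+1}-x^*}^2$ and telescoping. The second part is zero by the sampling property and $\nabla f(x^*)=0$. The third is bounded by Cauchy--Schwarz and Lemma~\ref{lem:track}. This proves \eqref{eq:reg}.

Co-coercivity gives $\norm{\Delta}^2\le LR+L\rho\norm{\Delta}$. So $X=(\A\norm{\Delta}^2)^{1/2}$ satisfies $X^2\le L\,\A R+L\rho X$. Since $|M_T-G_*|\le X$, we obtain \eqref{eq:crude}. The two inequalities together give $M_T\le G_*+L\rho+o(1)(1+M_T+G_*)$. Hence $M_T$ is bounded, and the right-hand side of \eqref{eq:reg} tends to zero.
\end{proof}

The next lemma records two lower bounds on $R$. The first uses two points and the second uses three.

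\begin{lemma}\label{lem:three}
Let $F$ be convex and $1$-smooth. Then $0\le\ip{p,u}\le\rho'$ and $-R\le\min\{S_1,S_2\}$, where
\begin{align*}
S_1&=\rho'\ip{\Delta,u}-\norm{\Delta}^2,\\
S_2&=\rho'\ip{p,u}-\tfrac12\big(\norm{p}^2+\norm{q}^2+\norm{\Delta}^2\big)=S_1+\ip{q,\rho'u-p}.
\end{align*}
\end{lemma}

\begin{proof}
Co-coercivity at $x$ and $x+\xi$ gives $\norm{p}^2\le\rho'\ip{p,u}$, which implies the first claim. At $x^*$ and $x+\xi$, it gives $-R\le S_1$. By \eqref{eq:interp},
\begin{align*}
F(x)&\ge F(x^*)+\ip{a,x-x^*}+\tfrac12\norm{q}^2,\\
F(x+\xi)&\ge F(x)+\ip{g,\xi}+\tfrac12\norm{p}^2,\\
F(x^*)&\ge F(x+\xi)-\ip{h,x-x^*+\xi}+\tfrac12\norm{\Delta}^2 .
\end{align*}
The sum of these inequalities is $-R\le S_2$. The two expressions for $S_2$ agree because $\Delta=p-q$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:one}}\label{app:one}

\begin{lemma}\label{lem:quad}
If $F$ is convex and $L$-smooth, then for every $x$ and every $\nu>0$,
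\[
\norm{a}^2\le(1+\nu)\norm{h}^2+\frac{L^2\rho^2}{4\nu}+\Big(1+\frac1\nu\Big)LR .
\]
\end{lemma}

\begin{proof}
Divide $F$ by $L$, keeping $\xi$ fixed, so that $L=1$. For $k=1,2$, put
\[
J_k=\nu\norm{a}^2-\nu(1+\nu)\norm{h}^2+(1+\nu)S_k .
\]
By Lemma~\ref{lem:three}, it suffices to show that $\min\{J_1,J_2\}\le\rho'^2/4$. For a vector $y$, write $y_\parallel=\ip{y,u}$ and $y_\perp=y-y_\parallel u$. Let $H=(1+\nu)h$. Expanding the squares gives
\begin{equation}\label{eq:J1}
J_1=\rho'(H_\parallel-a_\parallel)-\norm{H-a}^2-\nu\rho'a_\parallel .
\end{equation}
If $a_\parallel\ge0$, this is at most $\rho'^2/4$.

Suppose that $a_\parallel<0$. Since $g_\perp=0$,
\begin{align*}
\ip{q,\rho'u-p}&=(a_\parallel-\norm{g})(\rho'-p_\parallel)-\ip{a_\perp,h_\perp}\\
&\overset{a}{\le}a_\parallel(\rho'-p_\parallel)-\ip{a_\perp,h_\perp}
\overset{b}{\le}\rho'a_\parallel-\ip{a,h}.
\end{align*}
Here (a) uses $p_\parallel\le\rho'$, and (b) uses $p_\parallel\le h_\parallel$ and $a_\parallel<0$. Adding $1+\nu$ times this bound to \eqref{eq:J1} gives
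\[
J_2\le\rho'H_\parallel-\norm{H}^2-\norm{a}^2+\ip{a,H}\overset{c}{\le}\rho'H_\parallel-H_\parallel^2\le\rho'^2/4 .
\]
For (c), note that $h_\parallel\ge p_\parallel\ge0$, so $a_\parallel H_\parallel\le0$. Also $\ip{a_\perp,H_\perp}\le\norm{a_\perp}^2+\norm{H_\perp}^2$.
\end{proof}

Apply $\A$ to Lemma~\ref{lem:quad}. The sampling property gives $\A\norm{a}^2=G_*^2$. By Lemma~\ref{lem:regret}, the number $M=\liminf M_T$ satisfies
\[
G_*^2\le M^2+\inf_{\nu>0}\Big(\nu M^2+\frac{L^2\rho^2}{4\nu}\Big)=M^2+L\rho M .
\]
Solving for $M$ gives \eqref{eq:curve}. The statement about $\rho=0$ and $\rho\to0$ follows from \eqref{eq:crude}. \qed

\subsection{Proof for Theorem \ref{thm:two}}\label{app:two}

\begin{lemma}\label{lem:cubic}
If $F$ is convex and $L$-smooth and $\norm{a}>\frac94L\rho>0$, then for every $x$,
\[
\norm{a}-\norm{h}\le\frac{R}{\rho}+\frac{(L\rho)^3}{16\,(\norm{a}-\frac94L\rho)^2}.
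\]
\end{lemma}

\begin{proof}
Replace $F$ by $y\mapsto F(\rho y)/(L\rho^2)$, so that $L=\rho=1$ and $\epsilon\le\frac12$. Put $A=\norm{a}$, $\hat a=a/A$ and $E=-\ip{\Delta,\hat a}-R$. Since $\norm{h}\ge\ip{h,\hat a}=A+\ip{\Delta,\hat a}$, it suffices to prove that $E\le\frac1{16}(A-\frac94)^{-2}$. We may assume that $E>0$.

If $\rho'<1$, then $\norm{g}\le\frac12$, so $\norm{q}>\frac74$. Lemma~\ref{lem:three} would then give
\[
E\le\norm{\Delta}+S_2\le\big(\norm{\Delta}-\tfrac12\norm{\Delta}^2\big)+\big(\norm{p}-\tfrac12\norm{p}^2\big)-\tfrac12\norm{q}^2<0 .
\]
Hence $\rho'=1$.

Put $b=\norm{u-\hat a}\le2$ and $s=\norm{\Delta}$. The bound $-R\le S_1$ gives
\begin{equation}\label{eq:Eb}
0<E\le\ip{\Delta,u-\hat a}-s^2\le bs-s^2\le b^2/4 .
\end{equation}
In particular, $s<b$. It remains to bound $b$, for which we use $S_2$.

Let $Y=\norm{q-u/2}$. Then $\ip{q,u-q}=\frac14-Y^2$ and $\norm{q}\le Y+\frac12$. Since $p=q+\Delta$, the bound $-R\le S_2$ gives
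\[
0<E\le bs-s^2+\tfrac14-Y^2+\big(Y+\tfrac12\big)s .
\]
We claim that $Y<\frac12+b$. This is clear if $Y+\frac12<b$. Otherwise $(Y+\frac12-s)(b-s)\ge0$, and the last display yields $Y^2-\frac14<(Y+\frac12)\,b$. Dividing by $Y+\frac12$ proves the claim.

Now put $\lambda=\norm{g}+\frac12$, so that $Y=\norm{a-\lambda u}$ and $\lambda\ge A-Y$. We use the Euclidean Dunkl--Williams inequality \cite{dw}, which follows from $b\le2$:
\[
Y^2=(A-\lambda)^2+A\lambda b^2\ge\tfrac14b^2(A+\lambda)^2 .
\]
It gives $b(2A-Y)\le2Y$. Therefore
\[
bA\le Y\big(1+\tfrac b2\big)<\big(\tfrac12+b\big)\big(1+\tfrac b2\big)\le\tfrac12+\tfrac94b .
\]
So $b<\frac12(A-\frac94)^{-1}$, and \eqref{eq:Eb} completes the proof.
\end{proof}

Applying $\A$ to Lemma~\ref{lem:cubic} and using Lemma~\ref{lem:regret} proves the first claim of the theorem. The second follows from $M_T\ge M_T^{(1)}$. \qed

\medskip
Suppose instead that $\xi$ maximizes $F(x+\xi)$ over $\norm{\xi}\le\rho$. With $\hat a$ a unit vector such that $a=\norm{a}\hat a$, convexity gives
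\[
F(x^*)+\ip{a,x-x^*}+\rho\norm{a}\le F(x+\rho\hat a)\le F(x+\xi)\le F(x^*)+\ip{h,x-x^*}+\rho\norm{h}.
\]
Thus $\norm{a}-\norm{h}\le R/\rho$, with no cubic term. Lemma~\ref{lem:regret} uses only $\norm{\xi}\le\rho$. So exact ascent never lowers the mean norm in the long-run limit.

\subsection{Proof for Corollary \ref{cor}}\label{app:cor}

Let $E_t^2=\A_t\norm{e_{ij}^t}^2$, so that $E_0=0$ and $\mathcal C_T=\frac1T\sum_{t=1}^TE_t^2$. The assumption on $Q$ gives
\begin{equation}\label{eq:CT}
\mathcal C_T=(1-\zeta)\Big(M_T^2+\mathcal C_T-\frac{E_T^2}{T}+2\,\A\ip{e_{ij}^t,h_{ij}^t}\Big).
\end{equation}
We show that the last two terms tend to zero. By Lemma~\ref{lem:regret}, $M_T=O(1)$. Since $E_{t+1}\le\sqrt{1-\zeta}\,(E_t+G_t)$, we also have $\mathcal C_T=O(1)$ and $E_T=O(\max_{t<T}G_t)$. Put $D_t^2=\frac1n\sum_i\E\norm{x_i^t-x_i^{t-1}}^2$. Lemma~\ref{lem:track} and \eqref{eq:virtual} give $\sum_{t=1}^TD_t^2=O(\eta^2T)$. Let $\Lambda$ be a common Lipschitz constant of the maps $h_F$.

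Because $Q$ is unbiased and the batches are fresh, $\E\ip{e_{ij}^t,h_{F_j^t}(x_i^{t-1})}=0$ for $t\ge1$. Hence $|\A_t\ip{e_{ij}^t,h_{ij}^t}|\le\Lambda E_tD_t$, and the time average of this bound is $O(\eta)$.

The batch distributions do not depend on $t$, so $|G_t-G_{t-1}|\le\Lambda D_t$. By Cauchy--Schwarz,
\[
\max_{t<T}G_t^2\le M_T^2+\sum_{t=1}^{T-1}\Lambda D_t(G_t+G_{t-1})=O(1+\eta T).
\]
Thus $E_T^2/T\to0$, and \eqref{eq:CT} gives $\zeta\mathcal C_T=(1-\zeta)M_T^2+o(1)$. The bounds on the ratio follow from Theorems~\ref{thm:one} and~\ref{thm:two}, since $M_T\to G_*$ for the baseline. \qed

\subsection{Proof for Theorem \ref{thm:three}}\label{app:three}

Define $\Gamma(y)=(\E_F\norm{\nabla F(y)-\nabla F(x^*)}^2)^{1/2}$, which is an $L$-Lipschitz function. We first show that the local gradients can change only if the loss rises or the model travels.

\begin{lemma}\label{lem:travel}
Under Assumption 4, $\Gamma(y)^2\le2(L-\tau)\big(f(y)-f(x^*)\big)+L\tau\norm{y-x^*}^2$ for all $y$.
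\end{lemma}

\begin{proof}
Put $D=\norm{y-x^*}$, $\mathcal E=f(y)-f(x^*)$ and $P=\ip{\nabla f(y),y-x^*}$. The function $F+\frac\tau2\norm{\cdot-x^*}^2$ is convex and $(L+\tau)$-smooth. Apply \eqref{eq:interp} and co-coercivity to it at $x^*$ and $y$, and take $\E_F$. Since $\nabla f(x^*)=0$, we get
\[
\Gamma(y)^2+2\tau P\le2(L+\tau)\mathcal E+L\tau D^2,\qquad \Gamma(y)^2-(L-\tau)P\le L\tau D^2 .
\]
Averaging these with weights $\frac{L-\tau}{L+\tau}$ and $\frac{2\tau}{L+\tau}$ removes $P$ and proves the lemma.
\end{proof}

\textbf{Step 1: A potential.}
Let $N(g)=\max_{\norm{v}\le1}\{\ip{v,g}-\frac\epsilon2\norm{v}^2\}$. This function is convex and $1$-Lipschitz, and $\xi/\rho$ is a subgradient at $g=\nabla F(x)$. For $\epsilon=0$ it is the norm. With $b=\rho\sqrt{L\tau}$, define
\[
\phi_F(y)=F(y)+\rho N(\nabla F(y)),\qquad \Psi(y)=\E_F\phi_F(y)+2b\norm{y-x^*}.
\]
Write $\mathcal E=f(y)-f(x^*)\ge0$. Lemma~\ref{lem:travel} gives $\sqrt{L\tau}\norm{y-x^*}\ge\Gamma(y)-\sqrt{2L\mathcal E}$. Hence
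\begin{equation}\label{eq:Psilow}
\Psi(y)-\Psi(x^*)\ge\mathcal E-\rho\Gamma(y)+2\rho\big(\Gamma(y)-\sqrt{2L\mathcal E}\big)\ge\rho\Gamma(y)-2L\rho^2 .
\end{equation}

Put $K=\tau+\chi\rho$ and $c=\chi\rho^2/2$. Assumption 4 and the subgradient inequality for $N$ give, for all $x$ and $y$,
\[
\phi_F(y)\ge\phi_F(x)+\ip{g+\nabla^2F(x)\xi,\,y-x}-\tfrac K2\norm{y-x}^2 .
\]
So $\phi_F+\frac K2\norm{\cdot}^2$ and $\Psi+\frac K2\norm{\cdot}^2$ are convex. Since $\norm{h-g-\nabla^2F(x)\xi}\le c$, we also obtain
\begin{equation}\label{eq:sub}
\ip{h,x-y}\ge\phi_F(x)-\phi_F(y)-c\norm{x-y}-\tfrac K2\norm{x-y}^2 .
\end{equation}

\textbf{Step 2: Bounded moments.}
For $t\le T$, let $V_t=\sum_{k<t}G_k^2$. Smoothness, \eqref{eq:virtual} and Lemma~\ref{lem:track} give
\[
G_t\le G_*+L\rho+L\te\,(\sqrt T+C)\sqrt{V_t}.
\]
As $\te=\theta/T$, this implies $G_t^2\le c_1+c_2V_t/T$ with $c_1,c_2$ independent of $T$. By the discrete Gr\"onwall inequality, $G_t^2\le c_1e^{c_2}$. Lemma~\ref{lem:track} then yields
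\begin{equation}\label{eq:close}
\sum_{t=0}^T\A_t\norm{x-z^t}^2=O(1/T).
\end{equation}

\textbf{Step 3: Growth of the potential.}
Fix $\kappa>0$ with $K\kappa\le\frac14$, and consider the Moreau envelope
\[
\Psi_\kappa(z)=\min_y\Big\{\Psi(y)+\frac{\norm{y-z}^2}{2\kappa}\Big\}.
\]
Let $y^t$ be the minimizer for $z=z^t$, and put $s=\norm{z^t-y^t}$. The minimized function is $(1/\kappa-K)$-strongly convex, so
\begin{equation}\label{eq:prox}
\Psi(z^t)-\Psi(y^t)\ge(1/\kappa-K/2)\,s^2 .
\end{equation}
For a query $(x,F)$ in iteration $t$, put $\ell=\norm{x-z^t}$. By smoothness,
\[
\phi_F(z^t)\le\phi_F(x)+(\norm{h}+2L\rho)\ell+\tfrac L2\ell^2 .
\]
Combining this with \eqref{eq:sub} at $y=y^t$ gives
\[
\ip{h,z^t-y^t}\ge\phi_F(z^t)-\phi_F(y^t)-cs-Ks^2-U,\qquad U:=(2\norm{h}+2L\rho+c)\ell+(K+L)\ell^2 .
\]
Averaging over the queries, we get
\[
\E\ip{\bar h^t,z^t-y^t}\overset{a}{\ge}\E\big[(1/\kappa-2K)s^2-(2b+c)s\big]-\A_tU
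\overset{b}{\ge}-\frac{\kappa\,(b+c/2)^2}{1-2K\kappa}-\A_tU .
\]
Step (a) uses the sampling property, \eqref{eq:prox}, and the fact that $\Psi-\E_F\phi_F$ is $2b$-Lipschitz. Step (b) minimizes over $s$.

Using $y^t$ as a candidate in the definition of $\Psi_\kappa(z^{t+1})$ gives
\[
\Psi_\kappa(z^{t+1})\le\Psi_\kappa(z^t)-\frac{\te}{\kappa}\ip{\bar h^t,z^t-y^t}+\frac{\te^2}{2\kappa}\norm{\bar h^t}^2 .
\]
Sum over $t<T$ and use $\Psi_\kappa(x^*)\le\Psi(x^*)$. By Step 2, $\A U\to0$ and $\te M_T^2\to0$. Therefore, for fixed $\kappa$,
\begin{equation}\label{eq:Psiup}
\E\Psi_\kappa(z^T)\le\Psi(x^*)+\frac{\theta\,(b+c/2)^2}{1-2K\kappa}+o(1).
\end{equation}

\textbf{Step 4: Back to the gradients.}
Since $\Gamma$ is $L$-Lipschitz, \eqref{eq:Psilow} implies
\[
\Psi_\kappa(z)\ge\Psi(x^*)+\rho\Gamma(z)-2L\rho^2-\kappa L^2\rho^2/2 .
\]
Compare this with \eqref{eq:Psiup}, let $T\to\infty$, and then let $\kappa\to0$. The result is
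\[
\limsup_{T\to\infty}\E\,\Gamma(z^T)\le2L\rho+\rho\,\theta\big(\sqrt{L\tau}+\chi\rho/4\big)^2 .
\]
Finally, smoothness, \eqref{eq:close}, the sampling property and Jensen's inequality give
\[
G_T\ge\E\Big[\big(\E_F\norm{\nabla F(z^T)}^2\big)^{1/2}\Big]-L\rho-o(1)\ge G_*-\E\,\Gamma(z^T)-L\rho-o(1).
\]
This proves \eqref{eq:speed}. \qed

\section{Algorithmic Details}\label{app:alg}

We prove Lemma~\ref{lem:track}. For a sequence of vectors held by the agents, write $|y|^2=\sum_t\E\frac1n\sum_i\norm{y_i^t}^2$. For vectors indexed by pairs $(i,j)$, use the weights $w_{ij}/n$. The sum runs over the initial values and all values produced in iterations $0,\dots,T-1$. In particular, $|h|^2=\sum_{t<T}G_t^2$. A bar denotes the weighted average, and $\lesssim$ hides constants that depend only on $W,\gamma,\beta,\mu,\zeta$. Put $\omega=\sqrt{1-\zeta}<1$. All second moments are finite by induction on $t$, because the gradients are Lipschitz. We must show that $|x-z|\lesssim\eta|h|$.

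\subsection{Comp N-SADDLe}
Assumption 2 gives $|e|\le\omega(|h|+|e|)$, so $|e|\lesssim|h|$. The compressed vectors equal $h_{ij}^t+e_{ij}^t-e_{ij}^{t+1}$, and $\beta<1$. Hence $|m|\lesssim|h|$. By Assumption 1, the matrix $(1-\gamma)I+\gamma W$ is a strict contraction on vectors of mean zero. So $|x-\bar x|\lesssim\eta|m|\lesssim\eta|h|$.

By \eqref{eq:N}, the sequence $\bar x^t-\te(\beta\bar m^{t-1}+\bar e^t)$ starts at $x^0$ and has increments $-\te\bar h^t$. It therefore equals $z^t$, which gives $|\bar x-z|\lesssim\eta|h|$.

\subsection{Comp Q-SADDLe}
Put $e_i^t=x_i^t-\hat x_i^t$, $v_i^t=x_i^{t+1}-x_i^t$ and $\vartheta=\mu+(1-\mu)\beta\in[\mu,1)$. Averaging \eqref{eq:Q} over the agents gives
\[
\bar m^{t+1}=\vartheta\bar m^t+(1-\mu)\bar h^t,\qquad z^t=\bar x^t-\frac{\te\beta}{1-\mu}\,\bar m^t .
\]
So $|\bar x-z|$ and $|\bar v|$ are at most a constant times $\eta|h|$.

Every other eigenvector of $\gamma(I-W)$ has an eigenvalue $k\in(0,2)$. Along it, the pair $(x,\eta m)$ starts at zero and obeys a linear recursion with input $ke-\eta h$ and matrix
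\[
\begin{pmatrix}1-k&-\beta\\(1-\mu)k&\vartheta\end{pmatrix}.
\]
The characteristic polynomial is $P(y)=(y-1)(y-\vartheta)+k(y-\mu)$. It satisfies
\[
P(1)=k(1-\mu)>0,\qquad P(-1)=2(1+\vartheta)-k(1+\mu)>0,\qquad |P(0)|=|\vartheta-k\mu|<1 .
\]
Both roots therefore lie in the open unit disk, and the powers of the matrix are summable. It follows that
\[
|x-z|+|v|\le C_0\,(\eta|h|+|e|),
\]
where $C_0$ depends only on $W,\gamma,\beta,\mu$.

The compressor is applied to $v_i^t+e_i^t$, so $|e|\le\omega(|v|+|e|)$. Define $\zeta_0=1-(1+C_0)^{-2}$. If $\zeta>\zeta_0$, then $\omega(1+C_0)<1$, and the last two inequalities give $|e|\lesssim\eta|h|$. Hence $|x-z|\lesssim\eta|h|$. \qed

\end{document}
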